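# The Cost of Characterizing Maximality in Mixed-Integer Programs with Evidential Linear Objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer programs whose objective coefficients are described by a belief function with rectangular focal sets. For 0-1 problems, the maximality of a solution is known to be checkable by solving one deterministic problem. We determine how far this extends beyond binary variables, for tests that access the feasible set only by solving deterministic problems with arbitrary linear objectives and additional linear constraints. The cost of a test is the total number of objectives and constraints that it submits. Suppose that $k$ non-binary variables have imprecise coefficients and take at most $q$ values each. Without new variables, the optimal worst-case cost is $(3/2)^k$ for $q=3$, $(5/3)^k$ for $q=4$ and $2^k$ for $q\ge5$, up to a factor $O(k^2)$. With $t$ new real or binary variables per problem and $q\ge5$, it is $2^{k/(t+1)}$, up to a factor $O(t+1)$. The lower bounds hold for adaptive randomized tests and a single focal set. They use interval endpoints of $O(k^2\log k)$ bits and one variable of large range whose coefficient is precise.

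*Keywords:* Belief function, Maximality, Mixed-integer programming, Oracle lower bound.

## 1. Introduction

When the coefficients of a linear objective are only partially known, a feasible solution is called *maximal* if no other solution has a strictly better expected value under every compatible probability. Vu, Afifi, Lefèvre and Pichon [12] studied this criterion, and four others, for coefficients modelled by a belief function [11] with rectangular focal sets. They characterized the non-dominated solutions through deterministic problems, so that existing solvers can be reused. In particular, a solution of a 0-1 problem is maximal iff it is optimal in the one scenario most favourable to it. They showed that this equivalence with possible optimality fails for mixed-integer programs, and they listed a characterization of maximality for such programs as their first topic of future research.

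The obstacle can be seen on a plan that produces one batch of a product, out of a possible two. Against a plan producing none, it is best defended by a high unit profit. Against a plan producing two, it is best defended by a low one. With $k$ such products, there are $2^k$ cases. One may hope to avoid them through variants of the deterministic problem, such as the lower bound feasibility problem and the bi-objective problem used in [12] for other criteria.

In this paper, we show that no such variant helps, as long as it is linear and has few new variables. Our contributions are the following.

1. We define a model of tests that call a solver with any linear objective and any additional linear constraints. Four of the five criteria of [12] can be checked cheaply in this model, at least for bounded integer variables.
2. We determine the worst-case cost of checking maximality without new variables, up to a factor $O(k^2)$. It is exponential, with base $3/2$, $5/3$ or $2$ according to whether the $k$ relevant variables take three, four, or more values.
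3. We show that polynomial worst-case cost is possible iff $\Omega(k/\log k)$ new real or binary variables are allowed per call. For five or more values, we give the whole trade-off.

The closest lower bounds that we know are those of Lee, Onn and Weismantel [7], for nonlinear objectives over independence systems, and of Buchheim [2], for robust 0-1 problems. We borrow from [7] the idea of hiding one good solution from the solver. In both works, a call only chooses an objective. Here it may also add arbitrary constraints, and the uncertainty is a mere product of intervals. Kaibel and Weltge [6] bound the size of a single formulation without additional variables, whereas we must handle adaptive sequences of formulations. Finally, checking maximality is a *directed augmentation* problem in the sense of Schulz and Weismantel [10], who reduce optimization to directed augmentation. Our bounds concern the opposite direction.

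Section 2 recalls the required background, and Section 3 defines the tests. Section 4 gives upper bounds, Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2. Mixed-integer programs with evidential coefficients

We consider the problem

$$\max\ c^Tw\quad\text{s.t.}\quad w\in\mathcal X=\{w\in\mathbb Z_{\ge0}^{n_1}\times\mathbb R_{\ge0}^{n_2}: Mw\le b\},\tag{MIP}$$

where $M$ and $b$ are rational and $\mathcal X$ is non-empty and bounded. Knowledge about $c$ is given by a mass function $m$ with focal sets $F_1,\dots,F_K$. As in [12], each focal set is a Cartesian product of compact subsets of $\mathbb R$ (assumption RC). Let $l_i^j$ and $u_i^j$ be the extreme values of $c_i$ in $F_j$, and put

$$\bar l_i=\sum_j m(F_j)\,l_i^j,\qquad \bar u_i=\sum_j m(F_j)\,u_i^j .$$

The lower expected gain of moving from $x$ to $w$ is [12, Eq. (44)]

$$\Delta_x(w)=\sum_i\min\{\bar l_i(w_i-x_i),\ \bar u_i(w_i-x_i)\}.\tag{1}$$

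A solution $x\in\mathcal X$ is *maximal* iff $\Delta_x(w)\le0$ for all $w\in\mathcal X$. It is *E-admissible* iff it is optimal for some $c\in\times_i[\bar l_i,\bar u_i]$ [12, Proposition 11].

**Example 1.** *Let the objective be $cy+g$ with $c\in[0,2]$, and let the feasible points $(y,z,g)$ be $x=(1,0,0)$, $(0,0,2)$ and $(2,1,0)$. Then $\Delta_x$ vanishes on all three points, so $x$ is maximal. It is not E-admissible, since this would require both $c\ge2$ and $c\le0$.*

## 3. Checking maximality: modelling

We assume that each variable has a known *range*, which is an interval of integers or of reals. A *setting* consists of the ranges, the mass function and the solution $x$ to be checked.

**Definition 1.** *Variable $i$ is* critical *if $\bar l_i<\bar u_i$ and $x_i$ is not an endpoint of its range.*

The term of (1) associated with a non-critical variable is affine on its range. A binary variable is never critical, which explains why one deterministic problem suffices in the 0-1 case.

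**Definition 2.** *A* call *specifies a linear objective and $s\ge0$ linear inequalities, weak or strict, with real coefficients. They may involve the original variables and some new variables, each real or binary. The solver maximizes the objective subject to $w\in\mathcal X$ and these inequalities. It reports the supremum, possibly $\pm\infty$, and an arbitrary optimal solution if there is one. The* size *of the call is $s+1$.*

**Definition 3.** *A* test *knows the setting and accesses $\mathcal X$ only through calls. It may be adaptive and randomized. For every feasible set of Problem MIP that contains $x$ and respects the ranges, and for every solver, it must decide with probability at least $2/3$ whether $x$ is maximal. Its* cost *is the worst-case sum of the sizes of its calls.*

All other computation is free. We denote by $C_t(k,q)$ the worst case, over settings with at most $k$ critical variables having at most $q$ values each, of the least cost of a test using at most $t$ new variables per call. The value $q=\infty$ is allowed and includes continuous variables. Clearly $C_0(k,2)\le1$.

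The characterizations of [12] fit this model.

**Proposition 1.** *Without new variables, non-dominance can be checked at cost 1 for the generalized Hurwicz and strong dominance criteria, and at cost 3 for weak dominance. If the data are rational and all ranges are bounded intervals of integers, E-admissibility can be checked at a cost polynomial in the encoding length of the setting.*

*Proof.* The first two claims are Propositions 3 and 4 of [12]. By Proposition 6 of [12], $x$ is non-dominated for weak dominance iff it maximizes $(\bar l+\bar u)^Tw$ subject to $\bar l^Tw\ge\bar l^Tx$ and $\bar u^Tw\ge\bar u^Tx$.

Finally, $x$ is E-admissible iff the polytope
$$\{c\in\times_i[\bar l_i,\bar u_i]: c^T(w-x)\le0\ \ \forall w\in\mathcal X\}$$
is non-empty. One call of size 1 solves its separation problem, so the ellipsoid method applies [5]. □

The last argument is standard; see [13] for the tractability of E-admissibility under more general uncertainty. Note also that efficiency with respect to $p$ linear objectives can be checked at cost $p+1$. Our lower bounds therefore apply to multi-objective characterizations whose objectives depend only on the setting.

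## 4. Checking maximality: solving

Throughout, we write

$$\beta_3=\tfrac32,\qquad\beta_4=\tfrac53,\qquad\beta_q=2\quad(q\ge5).$$

We denote by $a(w)$ the affine function given by the non-critical terms of (1). Both tests below are deterministic and non-adaptive.

**Proposition 2.** *For all $q$ and $t$, we have $C_t(k,q)\le(t+1)2^{\lceil k/(t+1)\rceil}+1$.*

*Proof.* Split the critical variables into blocks $0,\dots,t$ of size at most $\lceil k/(t+1)\rceil$. The contribution of block $j$ to (1) is the minimum of at most $2^{\lceil k/(t+1)\rceil}$ affine functions $f_{j,\sigma}$. Make one call, with objective 0, new real variables $v_1,\dots,v_t$ and constraints

$$v_j\le f_{j,\sigma}(w)\quad(j\ge1,\ \text{all }\sigma),\qquad a(w)+f_{0,\sigma}(w)+\sum_{j=1}^tv_j>0\quad(\text{all }\sigma).$$

It is feasible iff $\Delta_x(w)>0$ for some $w\in\mathcal X$. □

For small ranges, one can beat the $2^k$ sign patterns by using chords. The covering argument is that of the folklore $(3/2)^n$ algorithm for 3-colouring (see [1]).

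**Proposition 3.** *For $q\in\{3,4\}$, we have $C_0(k,q)\le(k+1)(1+k\beta_q^k\ln q)$. The only constraints needed are bounds on variables.*

*Proof.* Consider a critical variable with $q_i\in\{3,4\}$ values. After a translation and possibly a reflection, its range is $\{0,\dots,q_i-1\}$ and $x_i=1$. Its term $f_i$ in (1) is concave, and affine on $w_i\ge1$. Choose a bound and an affine function $\ell_i$ at random as follows.

- With probability $\frac{q_i-2}{2q_i-3}$, impose $w_i\ge1$ and let $\ell_i=f_i$ on this set.
- For each $j\in\{1,\dots,q_i-1\}$, with probability $\frac1{2q_i-3}$, impose $w_i\le j$ and let $\ell_i$ interpolate $f_i$ at $0$ and $j$.

In all cases, $\ell_i\le f_i$ on the values allowed by the bound. Each value is allowed and satisfies $\ell_i=f_i$ with probability at least $\frac{q_i-1}{2q_i-3}\ge1/\beta_q$.

Make these choices independently for all critical variables, and maximize $a+\sum_i\ell_i$ under the chosen bounds. This call has size at most $k+1$. Its objective is at most $\Delta_x$ on its feasible set. A given assignment of the critical variables is allowed, with equality, with probability at least $\beta_q^{-k}$.

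Draw $N=\lfloor k\beta_q^k\ln q\rfloor+1$ such calls. The expected number of assignments for which this never happens is at most $q^k\exp(-N\beta_q^{-k})<1$. Hence some fixed list of $N$ calls misses no assignment, and $x$ is maximal iff none of these calls has a positive value. □

**Example 2** (Example 1 continued)**.** *The three possible calls maximize $g$ subject to $y\ge1$, $2(y-1)+g$ subject to $y\le1$, and $y-2+g$ subject to $y\le2$. Each objective equals $\Delta_x$ for two of the three values of $y$.*

## 5. Checking maximality: lower bounds

We construct a feasible set on which $\Delta_x$ vanishes identically, and we hide a solution just above one of its points. To reveal this solution, a call must contain, at least implicitly, an inequality that passes between the two points. We then show that no inequality does so for more than a fraction $2\beta_q^{-k}$ of the hiding places.

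### 5.1. What a call can reveal

**Lemma 1.** *Let $\mathcal X_0$ be finite. Consider a call of size $s+1$ with at most $t$ new variables, and a valid answer to it for $\mathcal X_0$. There is a list of at most $(s+1)^{t+1}$ linear inequalities in the original variables with the following property. If the answer is not valid for $\mathcal X_0\cup\{w^+\}$, then for each $w\in\mathcal X_0$, some inequality of the list is satisfied by $w^+$ and violated by $w$.*

*Proof.* Let $\omega$ be the reported supremum. If $\omega=+\infty$, the answer remains valid. Otherwise, let $\Sigma$ be the system formed by the $s$ constraints and, if $\omega$ is finite, by one more inequality: "objective $>\omega$" if $\omega$ is attained, and "objective $\ge\omega$" if it is not. No point of $\mathcal X_0$ extends to a solution of $\Sigma$. The answer remains valid unless $w^+$ does.

Suppose first that the new variables $v$ are all real, and write $\Sigma$ as $Av\le d(w)$, with $d$ affine and some rows strict. By Motzkin's transposition theorem [9], this system is solvable in $v$ iff every $\lambda\ge0$ with $\lambda^TA=0$ satisfies $\lambda^Td(w)\ge0$, strictly so when $\lambda$ is positive on a strict row. It suffices to impose this for the extreme rays of the cone of such $\lambda$. An extreme ray is determined by its support, which has at most $t+1$ elements. We obtain at most $(s+1)^{t+1}$ inequalities. The point $w^+$ satisfies all of them, and each point of $\mathcal X_0$ violates one.

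If $t'$ of the new variables are binary, apply this argument to each of their assignments and merge the lists. For $s\ge1$, this gives at most $2^{t'}(s+1)^{t-t'+1}\le(s+1)^{t+1}$ inequalities. For $s=0$, it suffices to use the assignment that is best for the objective. □

### 5.2. An anti-concentration inequality

Fix $k\ge1$ and $q\ge3$, and write $\beta=\beta_q$. Define an integer $\xi$ and a distribution $\mu$ as follows.

| $q$ | $\xi$ | support of $\mu$ | probabilities |
|---|---|---|---|
| $3$ | $1$ | $0,1,2$ | $1/3,\ 1/3,\ 1/3$ |
| $4$ | $1$ | $0,1,2,3$ | $2/5,\ 1/5,\ 1/5,\ 1/5$ |
| $\ge5$ | $2$ | $0,1,3,4$ | $1/4,\ 1/4,\ 1/4,\ 1/4$ |

Let $\psi(u)=\max\{\xi-u,0\}$, applied coordinatewise to vectors. If the points $(u,\psi(u))$, $u\in S$, are collinear, then $|S|\le2$ or $S$ lies in one of the closed half-lines bounded by $\xi$. Hence, in all three cases,

$$\mu(S)\le\beta^{-1}\ \text{ for every such }S,\qquad\sum_u\mu(u)^2\le\beta^{-2}.\tag{2}$$

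**Lemma 2.** *Let $Y_1,\dots,Y_k$ be independent with distribution $\mu$. For every affine map $h:\mathbb R^k\to\mathbb R^k$,*
$$P\big(h(Y)=\psi(Y)\big)\le\beta^{-k}.$$

*Proof.* Let $p>0$ be this probability, and let $U$ be distributed as $Y$ conditioned on the event. Denote the entropy by $H$, and put $e_i=E\ln\mu(U_i)$. Then $\ln p=H(U)+\sum_ie_i$. We use Gibbs' inequality: if $V$ takes its values in a finite set $S$ and $\gamma>0$ on $S$, then

$$H(V)+E\ln\gamma(V)\le\ln\sum_{u\in S}\gamma(u).\tag{3}$$

Consider the $k$-dimensional affine space
$$W=\{(y_i,h_i(y))_{i=1}^k:y\in\mathbb R^k\}\subseteq(\mathbb R^2)^k.$$
For $I\subseteq\{1,\dots,k\}$, let $\rho(I)$ be the dimension of its projection on the factors indexed by $I$. The function $\rho$ is submodular, $\rho(I)\ge|I|$, and equality holds for the empty set and the full set. Thus $(1,\dots,1)$ belongs to the base polytope of $\rho$.

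By Edmonds' theorem [4], the vertices of this polytope are the vectors $\delta^\pi$, where $\pi$ is an ordering of $\{1,\dots,k\}$, $I_i$ is the set of predecessors of $i$ in $\pi$, and
$$\delta_i^\pi=\rho(I_i\cup\{i\})-\rho(I_i)\in\{0,1,2\}.$$
So there is a random ordering with $E\,\delta_i^\pi=1$ for all $i$. In particular, $\delta_i^\pi$ takes the values 0 and 2 with the same probability $\theta_i$.

For each ordering, the chain rule gives

$$\ln p=\sum_i\big[H(U_i\mid U_{I_i})+e_i\big].\tag{4}$$

The vector $(U_j,\psi(U_j))_{j=1}^k$ lies in $W$. Given $U_{I_i}$, the point $(U_i,\psi(U_i))$ therefore lies in an affine subspace of $\mathbb R^2$ of dimension $\delta_i^\pi$. There are three cases for the $i$-th bracket in (4).

- If $\delta_i^\pi=0$, it equals $e_i$.
- If $\delta_i^\pi=1$, it is at most $-\ln\beta$, by (2) and by (3) applied conditionally with $\gamma=\mu$.
- If $\delta_i^\pi=2$, it is at most $H(U_i)+e_i$.

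Its average over $\pi$ is thus at most $-(1-2\theta_i)\ln\beta+\theta_i\big(H(U_i)+2e_i\big)$. By (3) with $\gamma=\mu^2$ and by (2), we have $H(U_i)+2e_i\le-2\ln\beta$. Each bracket therefore averages at most $-\ln\beta$, and $\ln p\le-k\ln\beta$. □

**Remark 1.** *Lemma 2 is a weighted relative of Odlyzko's bound on the number of cube vertices in a subspace [8]. Its proof follows the entropy approach to Brascamp–Lieb inequalities [3].*

### 5.3. The hard instances

Put

$$L=2k+10,\qquad r=k+L,\qquad T=(r+2)!\,4^{r+2},\qquad f(y)=\sum_{i=1}^kT^i\psi(y_i).$$

The setting has a single focal set and the following integer variables:

- $y_1,\dots,y_k$, with range $\{0,\dots,\min(q,5)-1\}$, where the coefficient of $y_i$ lies in $[0,T^i]$;
- binary variables $z_1,\dots,z_L$, with coefficient 0;
- one variable $g$, with range $\{0,\dots,2kT^k+1\}$ and coefficient 1.

The solution $x$ to be checked is given by $y=(\xi,\dots,\xi)$, $z=0$ and $g=0$. Only the $y_i$ are critical, $T^k$ has $O(k^2\log k)$ bits, and (1) becomes

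$$\Delta_x(y,z,g)=g-f(y).\tag{5}$$

The weights $T^i$ ensure that $f$ can be nearly affine on a set only if each of its $k$ terms is exactly affine there. Let $G=\{0,\dots,4\}^k\times\{0,1\}^L\subset\mathbb R^r$.

**Lemma 3.** *Let $\emptyset\ne A\subseteq G$, and suppose that an affine function $\ell$ satisfies $|f(y)-\ell(y,z)|\le1$ on $A$. If an affine map $h:\mathbb R^r\to\mathbb R^k$ satisfies $h(y,z)=\psi(y)$ on an affine basis of $A$, then it does so on all of $A$.*

*Proof.* Let $p^0\in A$ be outside the basis $p^1,\dots,p^d$, where $d\le r+1$, and write $p^j=(y^j,z^j)$. By Cramer's rule, there are integers $\lambda_j$ with $\lambda_0\neq0$, $\sum_j\lambda_j=0$, $\sum_j\lambda_jp^j=0$ and $|\lambda_j|\le(r+1)!\,4^{r+1}$. Thus $\sum_j|\lambda_j|\le T/4$.

Put $\kappa=\sum_j\lambda_j\psi(y^j)\in\mathbb Z^k$. Since $0\le\psi\le2$ here, we have $|\kappa_i|\le T/2$. Moreover, $\sum_j\lambda_j\ell(p^j)=0$, so

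$$\Big|\sum_iT^i\kappa_i\Big|=\Big|\sum_j\lambda_j\big(f(y^j)-\ell(p^j)\big)\Big|\le T/4 .$$

If $\kappa\ne0$ and $i$ is its last non-zero coordinate, the left-hand side is at least $T^i-\frac T2(T^{i-1}+\dots+T)\ge T^i/3>T/4$, a contradiction. Hence $\kappa=0$. Since $\sum_j\lambda_jh(p^j)=0$ as well, it follows that $h(p^0)=\psi(y^0)$. □

The vectors $z$ serve as labels. They will make our sets feasible sets of integer programs, and we assign them so that a call cannot exploit them. Let $Z=\{0,1\}^L\setminus\{0\}$.

**Lemma 4.** *There is a map $\varphi:Z\to(\operatorname{supp}\mu)^k$ such that, for every affine function $\ell$ on $\mathbb R^r$, at most $2|Z|\beta^{-k}$ labels $z\in Z$ satisfy*

$$|f(\varphi(z))-\ell(\varphi(z),z)|\le1.\tag{6}$$

*Proof.* For each non-empty affinely independent subset of $G$, fix one affine map $h:\mathbb R^r\to\mathbb R^k$ with $h(y,z)=\psi(y)$ on that subset. This gives a family $\mathcal H$ of at most $|G|^{r+1}\le5^{r(r+1)}$ maps.

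Draw the vectors $\varphi(z)$ independently from $\mu^{\otimes k}$. For a fixed $h\in\mathcal H$, the events $h(\varphi(z),z)=\psi(\varphi(z))$, $z\in Z$, are independent. By Lemma 2, each has probability at most $\beta^{-k}$. Let $\eta=|Z|\beta^{-k}$, so that $\eta\ge2^{k+9}>5r(r+1)$. By Chernoff's bound, more than $2\eta$ of these events occur with probability at most $e^{-\eta/3}<5^{-r(r+1)}$. Hence there is a map $\varphi$ for which at most $2\eta$ of them occur for every $h\in\mathcal H$.

Now fix $\ell$, and let $A$ be the set of points $(\varphi(z),z)$ satisfying (6). If $A\neq\emptyset$, Lemma 3 shows that the map of $\mathcal H$ attached to an affine basis of $A$ agrees with $\psi$ on $A$. Thus $|A|\le2\eta$. □

Fix such a map $\varphi$. For $z\in Z$, put

$$w_z=\big(\varphi(z),z,f(\varphi(z))\big),\qquad w_z^+=\big(\varphi(z),z,f(\varphi(z))+1\big),$$

and define

$$\mathcal X_0=\{x\}\cup\{w_z:z\in Z\},\qquad\mathcal X_z=\mathcal X_0\cup\{w_z^+\}.$$

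These are feasible sets of Problem MIP. Indeed, an integer point in the convex hull of one of them has a binary label, so it is a convex combination of points with that label. There is either one such point or two at distance 1. Each set thus consists of all the integer points of a rational polytope.

By (5), $x$ is maximal in $\mathcal X_0$ and is not maximal in any $\mathcal X_z$.

### 5.4. The optimal cost

**Proposition 4.** *For $k\ge1$, $q\ge3$ and $t\ge0$, we have $C_t(k,q)\ge(\beta_q^k/6)^{1/(t+1)}$.*

*Proof.* Consider a test of cost $C$ for the setting above. Fix a solver for $\mathcal X_0$. For $\mathcal X_z$, use a solver that gives the same answer whenever this answer is still valid.

Fix the random choices of the test and run it on $\mathcal X_0$. Let its calls have sizes $s_j+1$. Lemma 1 associates with them a total of at most
$$\sum_j(s_j+1)^{t+1}\le C^{t+1}$$
inequalities. If the run on $\mathcal X_z$ differs from this run, then one of these inequalities is satisfied by $w_z^+$ and violated by $w_z$.

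These two points differ only in $g$. The inequality therefore has the form $g\ge\ell(y,z)$ or $g>\ell(y,z)$, with $\ell$ affine and
$$f(\varphi(z))\le\ell(\varphi(z),z)\le f(\varphi(z))+1.$$
By Lemma 4, each inequality accounts for at most $2|Z|\beta^{-k}$ labels.

Hence, for a uniformly random $z\in Z$, the two runs differ with probability at most $2C^{t+1}\beta^{-k}$. The test answers "maximal" with probability at least $2/3$ on $\mathcal X_0$, and at most $1/3$ on $\mathcal X_z$. It follows that $2C^{t+1}\beta^{-k}\ge1/3$. □

Propositions 2, 3 and 4 together give the main result.

**Proposition 5.** *Let $k\ge1$.*

*(i) For $q\in\{3,4\}$,*
$$\tfrac16\,\beta_q^k\ \le\ C_0(k,q)\ \le\ (k+1)(1+k\beta_q^k\ln q).$$

*(ii) For $5\le q\le\infty$ and every $t\ge0$,*
$$\tfrac16\,2^{k/(t+1)}\ \le\ C_t(k,q)\ \le\ (t+1)2^{\lceil k/(t+1)\rceil}+1.$$

In particular, without new variables, arbitrary linear constraints save at most a factor $O(k^2)$ in the worst case over simple bounds on variables. This follows from Proposition 3 for $q\le4$. For $q\ge5$, it follows by making one call for each of the $2^k$ sign patterns of $w-x$.

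**Corollary 1.** *For fixed $q\ge3$, the cost $C_{t(k)}(k,q)$ is bounded by a polynomial in $k$ iff $t(k)=\Omega(k/\log k)$.*

*Proof.* A polynomial bound and Proposition 4 give $k/(t(k)+1)=O(\log k)$. For the converse, apply Proposition 2 with $t=\min\{t(k),k\}$. □

**Remark 2.** *The sets $\mathcal X_z$ are exponentially large, but a cheap deterministic test already fails on a small instance. Suppose that its cost satisfies $2C^{t+1}<\beta^k$. By the proof of Proposition 4, some $w_z^+$ invalidates none of the answers obtained on $\mathcal X_0$. Keep only $x$ and, for each feasible call, one point of $\mathcal X_0$ realizing its supremum (the returned point, if any). All answers remain valid for this set, with or without $w_z^+$. The test therefore errs on an instance with at most $C+2$ feasible solutions.*

**Remark 3.** *Long coefficients cannot be avoided in an exponential bound. Suppose that the critical variables are integer and that their $\bar l_i,\bar u_i$ are integers of absolute value at most $R$. Split these variables into $B$ blocks. Each block contributes to (1) an integer in $[-kqR,kqR]$. For every vector $\tau$ of $B$ such integers, maximize $a(w)$ subject to block $j$ contributing at least $\tau_j$, for all $j$. Then $x$ is maximal iff no call has a value above $-\sum_j\tau_j$. The cost is at most*
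$$(2kqR+1)^B\,(B2^{\lceil k/B\rceil}+1),$$
*which is $2^{O(\sqrt{k\log(kqR)})}$ for a suitable $B$ when $\log(kqR)\le k$. For fixed $q$, a lower bound $2^{\Omega(k)}$ thus requires integer endpoints of $\Omega(k)$ bits.*

## 6. Conclusion

We have determined how far the characterization of maximality in [12] extends beyond 0-1 problems, when the feasible set is accessed through linearly constrained deterministic problems. Allowing a third value for the variables with imprecise coefficients raises the worst-case cost from 1 to about $(3/2)^k$. A fourth value raises it to about $(5/3)^k$, and a fifth to about $2^k$. Polynomial cost is recovered exactly when each call may use $\Omega(k/\log k)$ new real or binary variables. On the same settings, the four other criteria of [12], including E-admissibility, remain cheap to check. These bounds do not exclude characterizations that exploit the constraints of a particular problem, or that use nonlinear solvers.

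Two questions remain: i) whether the cost without new variables is superpolynomial when all ranges and integer endpoints are polynomially bounded; ii) what the exact trade-off is for $q\in\{3,4\}$ and $t\ge1$.
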